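# Packet Drops, Latency, and Reordering in Feedback-Based Tracking: How Much Regularization Is Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much regularization a feedback-based online gradient method needs in order to tolerate every bounded communication delay. There are $N$ scalar agents with fixed, smooth, $\eta$-strongly convex costs and fixed interval constraints. They are coupled through $p$ measured outputs by a convex cost with $M$-Lipschitz gradient, the disturbance varies with time, and each agent acts on a possibly outdated broadcast. The condition of Bernstein and Dall'Anese asks for $\eta/M$ of order $\sqrt N$ as soon as one broadcast is lost. It is shown that the critical value of $\eta/M$, taken over all $N$ and all delay bounds, is finite and is determined by $p$ and the channel. (i) It equals $1$ if packets are either dropped or delivered at once. (ii) It is of order $\log p$ if packets may also be late but are used in order. (iii) If packets may be used out of order and the coupling cost is quadratic, it equals the maximal projection constant of $p$-dimensional real normed spaces, which is of order $\sqrt p$. The lower bounds come from explicit periodic schedules under which the iterates diverge exponentially.

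## I. Introduction

Many network controllers steer the inputs of $N$ devices toward the solution of

$$
\min_{x\in\mathcal X_1\times\dots\times\mathcal X_N}\ F^{(t)}(x):=\sum_{i=1}^N h_i(x_i)+g(Cx+w^{(t)}),\tag{1}
$$

where $t=0,1,\dots$ is time, $C=[c_1,\dots,c_N]\in\mathbb R^{p\times N}$ maps inputs to measured outputs, and $w^{(t)}$ is a disturbance. In a feedback-based implementation, a central unit measures the outputs with error $\nu^{(t)}$ and broadcasts

$$
v^{(t)}=\nabla g\big(Cx^{(t)}+w^{(t)}+\nu^{(t)}\big).\tag{2}
$$

Agent $i$ holds the packet sent at some time $D_i^{(t)}\le t$ and performs

$$
x_i^{(t+1)}=\mathsf{Proj}_{\mathcal X_i}\big\{x_i^{(t)}-\alpha\big(h_i'(x_i^{(t)})+u_i^{(t)}\big)\big\},\qquad u_i^{(t)}:=c_i^{\mathsf T}v^{(D_i^{(t)})}.\tag{3}
$$

For $p=1$ and quadratic costs, this is the star-network scheme simulated in [1, Sec. V-A].

Let $\eta$ be the strong convexity of the local costs, which regularization increases at the price of a bias, and let $M$ be the smoothness constant of the coupling. For the regularized gradient method, Bernstein and Dall'Anese [1, eq. (35)] arrive at the delay-independent condition $\eta>\frac12(\sqrt{N_d+1}-1)M$, where $N_d$ counts the outdated variables at an agent. One lost broadcast makes the variables of all other agents outdated. The condition then reads $\eta>\frac12(\sqrt N-1)M$, even if a single output is measured.

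The model of [1] describes drops and latencies by the same delay variables. This paper separates three nested types of channel:

- **(c1) Drops:** $D_i^{(t)}\in\{t,\,D_i^{(t-1)}\}$.
- **(c2) In-order delays:** $D_i^{(t)}\ge D_i^{(t-1)}$.
- **(c3) Arbitrary delays:** no ordering is imposed.

The *critical ratio* of a channel is the infimum of the numbers $\Lambda$ such that $\eta>\Lambda M$ keeps the tracking error bounded for every $N$, every delay bound, and every instance with $p$ outputs satisfying the assumptions of Section II. Those assumptions include scalar agents and time-invariant $h_i$ and $\mathcal X_i$. The results are as follows.

| Channel | Coupling cost $g$ | Critical ratio |
|---|---|---|
| (c1) | quadratic, or smooth convex | exactly $1$ |
| (c2) | quadratic, or smooth convex | between $\frac1\pi\ln(2p-1)$ and $11\ln(8p)$ |
| (c3) | quadratic | exactly $\lambda(p)$ |
| (c3) | smooth convex | between $\lambda(p)$ and $\sqrt p$ |

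Here $\lambda(p)$ is the maximal absolute projection constant of $p$-dimensional real normed spaces. Each row combines two contributions.

(i) Tracking bounds are established whose hypotheses and constants do not involve $N$. They improve on the condition of [1] whenever $N$ is large relative to $p$.

(ii) Divergent examples show how far these bounds can be improved: not at all in the first and third rows, and by at most a constant factor in the other two, for $p\ge2$. In particular, drops alone and constant latencies alone are harmless once $\eta>M$, whereas a common constant latency combined with drops can require $\eta/M$ of order $\log p$.

Tracking under packet losses was studied for a primal-dual controller in [2]. A different regime, in which the step size is reduced as the delay bound grows, is treated in [3]–[5]. Delay-independent guarantees for regularized and time-varying problems appear in [6], [7]. They rest on diagonal dominance and descend from the theorem of Chazan and Miranker [8], whose necessity part is known to persist when each update reads a single past state [9].

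The result for (c3) combines arguments of that kind with a formula of Chalmers and Lewicki [10]. The result for (c2) adapts the dyadic argument behind the Rademacher–Menshov theorem [14], with jump counting as in [15]. Its lower bound uses the classical logarithmic growth of Fourier multipliers applied to a square wave. To the best of the author's knowledge, the thresholds in the table and the link between asynchronous control and projection constants are new.

Section II gives the assumptions and reduces tracking to an estimate for constant data. Section III proves the upper bounds, Section IV constructs the examples, and Section V concludes. Two lemmas are proved in the Appendix.

## II. Tracking with Broadcast Feedback

Vector norms are Euclidean and matrix norms are spectral.

**Assumption 1.**

(i) Each $\mathcal X_i$ is a closed interval, possibly unbounded, that contains $x_i^{(0)}$. Each $h_i:\mathbb R\to\mathbb R$ is $\eta$-strongly convex with $\beta$-Lipschitz derivative.

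(ii) The function $g:\mathbb R^p\to\mathbb R$ is convex with $M$-Lipschitz gradient, and $\|C\|\le1$.

(iii) The step size satisfies $0<\alpha<1/\beta$.

The condition $\|C\|\le1$ only fixes the units of the outputs. It implies $\sum_i\|c_i\|^2\le p$.

**Assumption 2.** The quantities $\sigma:=\sup_t\|w^{(t+1)}-w^{(t)}\|$ and $e_y:=\sup_t\|\nu^{(t)}\|$ are finite.

**Assumption 3.** For some integer $T\ge1$, one has $\max\{0,t-T\}\le D_i^{(t)}\le t$ for all $i$ and $t$.

Let $b_i(u)$ be the minimizer of $h_i(x)+ux$ over $\mathcal X_i$. The map $b_i$ is nonincreasing and $(1/\eta)$-Lipschitz. Set

$$
z_i^{(t)}:=b_i(u_i^{(t)}),\qquad d^{(t)}:=x^{(t+1)}-x^{(t)}.
$$

By Lemma 1 in the Appendix, $x_i^{(t+1)}$ lies between $x_i^{(t)}$ and $z_i^{(t)}$, and

$$
\|x^{(t)}-z^{(t)}\|\le\|d^{(t)}\|/(\alpha\eta).\tag{4}
$$

The solution of (1) satisfies $x_i^{(*,t)}=b_i(c_i^{\mathsf T}v^{(*,t)})$, where $v^{(*,t)}:=\nabla g(Cx^{(*,t)}+w^{(t)})$. Write $\Delta$ for the change of these quantities over one time step. Cocoercivity of $\nabla g$ and monotonicity of the $b_i$ give

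$$
M^{-1}\|\Delta v^*\|^2\le(\Delta v^*)^{\mathsf T}(C\Delta x^*+\Delta w)\le(\Delta v^*)^{\mathsf T}\Delta w .
$$

Consequently,

$$
\|\Delta v^*\|\le M\sigma,\qquad|\Delta x_i^*|\le\|c_i\|M\sigma/\eta,\qquad\|\Delta x^*\|\le M\sigma/\eta.\tag{5}
$$

Further, if each agent selects an index $s_i$ among at most $T+1$ vectors $a^{(s)}\in\mathbb R^p$, then

$$
\sum_i\big(c_i^{\mathsf T}a^{(s_i)}\big)^2\le\sum_s\|C^{\mathsf T}a^{(s)}\|^2\le(T+1)\max_s\|a^{(s)}\|^2.\tag{6}
$$

A *frozen run* is an execution of (2)–(3) for $t\ge0$ with constant $w$, with $\nu=0$, with arbitrary packets $v^{(-T)},\dots,v^{(-1)}$ already in flight, and with $t-T\le D_i^{(t)}\le t$. Its initial error is

$$
R:=\max\Big\{\|x^{(0)}-x^*\|,\ M^{-1}\max_{-T\le s<0}\|v^{(s)}-v^*\|\Big\}.
$$

The symbol $O(\cdot)$ hides constants that depend only on $\alpha,\eta,M,T$. By (6),

$$
\|u^{(0)}-C^{\mathsf T}v^*\|=O(R),\qquad\|x^{(0)}-z^{(0)}\|=O(R).\tag{7}
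$$

**Theorem 1.** Let Assumptions 1–3 hold with $\eta>M$, and fix a type of channel. Suppose that, for some $B<\infty$ and $0\le\varepsilon<1/2$, every frozen run on that type of channel satisfies

$$
\sum_{t=0}^{n-1}\|d^{(t)}\|^2\le B^2n^{2\varepsilon}R^2\qquad\text{for all }n\ge1.\tag{8}
$$

Then there is a constant $K$, depending only on $B,\varepsilon,\alpha,\eta,M,T$, such that

$$
\limsup_{t\to\infty}\|x^{(t)}-x^{(*,t)}\|\le K(e_y+\sigma).\tag{9}
$$

*Proof.* Consider first a frozen run, and split its first $n_0=k(T+1)$ steps into $k$ blocks of equal length. By (8) and the Cauchy–Schwarz inequality, some block $\{\tau-T,\dots,\tau\}$ satisfies $\sum_t\|d^{(t)}\|\le\delta R$, where

$$
\delta:=Bn_0^{\varepsilon}\sqrt{(T+1)/k}.
$$

The packets sent in this block are within $M\delta R$ of $v^{(\tau)}$. Hence (4), (6), and $\eta>M$ yield

$$
\|x^{(\tau)}-x^*\|\le\|x^{(\tau)}-z^{(\tau)}\|+\frac{\|u^{(\tau)}-C^{\mathsf T}v^*\|}{\eta}\le\Big(\frac1{\alpha\eta}+\sqrt{T+1}\Big)\delta R+\frac M\eta\|x^{(\tau)}-x^*\|.
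$$

Thus $\|x^{(\tau)}-x^*\|=O(\delta R)$. The initial error of the run restarted at time $\tau$ is at most $\|x^{(\tau)}-x^*\|+\delta R$. Since $\delta\to0$ as $k\to\infty$, one can fix $k$ so that this is at most $R/2$. Also, (8) gives $\|x^{(t)}-x^*\|\le(1+Bn_0)R$ for $t\le n_0$.

Now consider an actual run. For $t_0\ge T$, let $\bar x$ be the frozen run that starts at $t_0$ from the same state and packets, uses the same schedule, and keeps $w=w^{(t_0)}$. Denote its initial error by $R^{(t_0)}$, and put $m_t:=\max_{t_0\le s\le t}\|x^{(s)}-\bar x^{(s)}\|$.

For $t\le t_0+n_0$, the packets of the two runs sent up to time $t$ differ by at most $M(m_t+e_y+n_0\sigma)$. The update (3) is nonexpansive in $x_i$ and $\alpha$-Lipschitz in $u_i$, so (6) gives

$$
m_{t+1}\le m_t+\alpha M\sqrt{T+1}\,(m_t+e_y+n_0\sigma),\qquad m_{t_0}=0.
$$

Over $n_0$ steps, the states and packets of the two runs therefore differ by at most a constant times $e_y+\sigma$. By (5), the optimal state and packet move by at most a constant times $\sigma$. So there are a constant $K'$ and a time $t_1\in(t_0,t_0+n_0]$ with

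$$
R^{(t_1)}\le\tfrac12R^{(t_0)}+K'(e_y+\sigma),
$$

$$
\|x^{(t)}-x^{(*,t)}\|\le(1+Bn_0)R^{(t_0)}+K'(e_y+\sigma)\qquad(t_0\le t\le t_1).
$$

Repeating the argument from $t_1$ proves (9). ∎

**Remark 1.** Constant latencies $D_i^{(t)}=t-\tau_i$ are covered by the classical small-gain argument. In a frozen run,

$$
|x_i^{(t+1)}-x_i^*|\le(1-\alpha\eta)|x_i^{(t)}-x_i^*|+\alpha|c_i^{\mathsf T}(v^{(t-\tau_i)}-v^*)|.
$$

Shifts preserve $\ell_2$ norms in time. By Young's inequality, $S:=(\sum_{t\le n}\|x^{(t)}-x^*\|^2)^{1/2}$ obeys $S\le O(R)+(M/\eta)S$. Hence (8) holds with $\varepsilon=0$ whenever $\eta>M$.

## III. Tracking over Asynchronous Channels

### A. Packet Drops

**Theorem 2.** Let Assumptions 1–3 hold on a channel of type (c1). If $\eta>M$, then (9) holds with $K$ depending only on $\alpha,\eta,M,T$.

*Proof.* Consider a frozen run. Let $G(x):=g(Cx+w)$ and $s^{(t)}:=\nabla G(x^{(t)})=C^{\mathsf T}v^{(t)}$. With $[a]_+:=\max\{a,0\}$, define

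$$
V^{(t)}:=F(x^{(t)})-F(x^*)+\sum_iP_i^{(t)},\qquad P_i^{(t)}:=\big[(s_i^{(t)}-u_i^{(t)})(z_i^{(t)}-x_i^{(t)})\big]_+ .
$$

The term $P_i^{(t)}$ charges agent $i$ in advance for the motion it would still make on its outdated packet. Clearly $V^{(t)}\ge0$.

Fix $t$, and write

$$
d:=d^{(t)},\qquad r:=z^{(t)}-x^{(t+1)},\qquad a:=s^{(t)}-u^{(t)}.
$$

Let $\omega$ be the decrease of $\sum_i\big(h_i(x_i)+u_i^{(t)}x_i\big)$ from $x^{(t)}$ to $x^{(t+1)}$. Since $\nabla G$ is $M$-Lipschitz,

$$
F(x^{(t+1)})-F(x^{(t)})\le-\omega+\sum_ia_id_i+\tfrac M2\|d\|^2.\tag{10}
$$

Because $d_ir_i\ge0$, one has $P_i^{(t)}=[a_id_i]_++[a_ir_i]_+$. If agent $i$ receives the packet sent at time $t+1$, then $P_i^{(t+1)}=0$. Otherwise, $u_i$ and $z_i$ are unchanged. In both cases,

$$
P_i^{(t+1)}\le[a_ir_i]_++|s_i^{(t+1)}-s_i^{(t)}|\,|r_i|.
$$

Combining these facts with (10) gives

$$
V^{(t+1)}-V^{(t)}\le-\omega+M\big(\tfrac12\|d\|^2+\|d\|\|r\|\big).
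$$

With $\chi:=1/\alpha-\eta>0$, Lemma 1(iii) gives

$$
\omega\ge\frac{\eta+\chi}2\|d\|^2+\frac{\eta^2}{2\chi}\|r\|^2\ge\eta\big(\tfrac12\|d\|^2+\|d\|\|r\|\big).
$$

It also gives $\omega\ge\|d\|^2/(2\alpha)$. Therefore,

$$
V^{(t+1)}-V^{(t)}\le-\Big(1-\frac M\eta\Big)\omega\le-\Big(1-\frac M\eta\Big)\frac{\|d^{(t)}\|^2}{2\alpha}.\tag{11}
$$

It remains to bound $V^{(1)}$. By (7), both $\|d^{(0)}\|$ and $\|x^{(1)}-x^*\|$ are $O(R)$. By (6), so are the norms of $s^{(1)}-C^{\mathsf T}v^*$, $u^{(1)}-C^{\mathsf T}v^*$, and $z^{(1)}-x^*$. Hence $\sum_iP_i^{(1)}=O(R^2)$. Lemma 1(ii) and the convexity of $G$ give

$$
F(x^{(1)})-F(x^*)\le\frac{R^2}{2\alpha}+(s^{(1)}-u^{(0)})^{\mathsf T}(x^{(1)}-x^*)=O(R^2).
$$

Summing (11) over $t\ge1$ now proves (8) with $\varepsilon=0$, and Theorem 1 applies. ∎

### B. In-Order Delays

With latency, an agent may act on a packet that is already outdated when it arrives, so $P_i$ is no longer reset. What survives is that an agent cannot oscillate more than the signal it receives.

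For a finite sequence $y$ in a Euclidean space, define

$$
W_n(y):=\max_{s_1\le t_1\le s_2\le\dots\le s_n\le t_n}\Big(\sum_{l=1}^n\|y^{(t_l)}-y^{(s_l)}\|^2\Big)^{1/2},\qquad J(y):=\sup_{n\ge1}n^{-\varepsilon}W_n(y),
$$

where $\varepsilon:=1/\ln(8p)<1/2$. Both are finite seminorms. Three properties are used below.

- **(p1)** Resampling $y$ along a nondecreasing sequence of indices does not increase $W_n$.
- **(p2)** Applying an $\ell$-Lipschitz map to $y$ multiplies $W_n$ by at most $\ell$.
- **(p3)** If $y$ takes the values $a_1,a_2,\dots$ on consecutive intervals, then $W_n(y)^2\le4\sum_j\|a_j\|^2$.

For (p3), note that each interval contains at most one left endpoint and one right endpoint of a nonzero increment.

**Theorem 3.** Let Assumptions 1–3 hold on a channel of type (c2). If $\eta>11\ln(8p)\,M$, then (9) holds with $K$ depending only on $\alpha,\eta,M,T,p$.

*Proof.* Consider a frozen run, with $x$ restricted to $[0,\tau]$ and $v$ to $[-T,\tau]$. For each agent, there are numbers $\theta_t\in[0,1]$ such that

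$$
x_i^{(t+1)}=(1-\theta_t)x_i^{(t)}+\theta_tz_i^{(t)}.
$$

Define a random sequence $Y$ by $Y^{(0)}=x_i^{(0)}$ and, independently at each step, $Y^{(t+1)}=z_i^{(t)}$ with probability $\theta_t$ and $Y^{(t+1)}=Y^{(t)}$ otherwise. Then $\mathbb EY=x_i$, and every realization of $Y$ is a nondecreasing resampling of $(x_i^{(0)},z_i^{(0)},z_i^{(1)},\dots)$. Jensen's inequality, (p1), and (p3) give

$$
W_n(x_i)\le2|x_i^{(0)}-z_i^{(0)}|+W_n(z_i).
$$

Since $D_i^{(t)}$ is nondecreasing, (p1) and (p2) give $W_n(z_i)\le W_n(c_i^{\mathsf T}v)/\eta$.

Put $\Gamma:=11\ln(8p)$. Using $W_n(x)^2\le\sum_iW_n(x_i)^2$, the bound (7), and Lemma 2 in the Appendix, one obtains

$$
W_n(x)\le O(R)+\frac1\eta\Big(\sum_iW_n(c_i^{\mathsf T}v)^2\Big)^{1/2}\le O(R)+\frac\Gamma\eta\,n^\varepsilon J(v).\tag{12}
$$

The sequence $\tilde v^{(t)}:=v^{(\max\{t,0\})}$ satisfies $J(\tilde v)\le MJ(x)$ by (p1) and (p2). The difference $v-\tilde v$ has at most $T$ nonzero terms, each of norm at most $2MR$. By (p3), $J(v)\le MJ(x)+O(R)$.

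Dividing (12) by $n^\varepsilon$ and using $\Gamma<\eta/M$ gives

$$
J(x)\le O(R)+\frac{\Gamma M}{\eta}J(x).
$$

So $J(x)\le BR$, with $B$ independent of $\tau$ and $N$. Taking $\tau=n$ yields (8), and Theorem 1 applies. ∎

### C. Arbitrary Delays

The maximal absolute projection constant $\lambda(p)$ is the least number such that every $p$-dimensional subspace of every real normed space is the range of a projection of norm at most $\lambda(p)$. Let $|A|$ denote the entrywise absolute value of $A$. The formula of Chalmers and Lewicki [10] (see [12, Thm. 1.1]) states that

$$
\lambda(p)=\sup\big\{\big\|\,|U^{\mathsf T}U|\,\big\|:\ N\ge p,\ U\in\mathbb R^{p\times N},\ UU^{\mathsf T}=I_p\big\}.\tag{13}
$$

One has $\lambda(1)=1$ and $\sqrt{2p/\pi}\le\lambda(p)\le\sqrt p$. The upper bound follows from (13) by passing to the Frobenius norm, and the lower bound follows from the projection constant of Euclidean space [13]. Moreover [11], [12],

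$$
\lambda(2)=\tfrac43,\qquad\lambda(3)=\tfrac{1+\sqrt5}2,\qquad\lambda(7)=\tfrac52,\qquad\lambda(23)=\tfrac{14}3.
$$

**Theorem 4.** Let Assumptions 1–3 hold. Put $\Lambda=\lambda(p)$ if $g$ is quadratic, and $\Lambda=\sqrt p$ otherwise. If $\eta>\Lambda M$, then

$$
\limsup_{t\to\infty}\|x^{(t)}-x^{(*,t)}\|\le\frac{\sqrt p\,M}{\eta-\Lambda M}\Big(e_y+\sigma\Big(T+\frac1{\alpha\eta}\Big)\Big).\tag{14}
$$

*Proof.* Let $g$ be quadratic with Hessian $Q$, and put $H:=C^{\mathsf T}QC$. The matrix $U:=M^{-1/2}Q^{1/2}C$ satisfies $UU^{\mathsf T}\preceq I_p$. Appending the columns of $(I_p-UU^{\mathsf T})^{1/2}$ to $U$ makes its rows orthonormal. Thus $|H|/M$ is a principal submatrix of a matrix in (13), and $\||H|\|\le\lambda(p)M$.

Set $\xi^{(t)}:=x^{(t)}-x^{(*,t)}$ and $\zeta:=e_y+\sigma(T+1/(\alpha\eta))$. With $D=D_i^{(t)}$,

$$
v^{(D)}-v^{(*,t)}=QC\xi^{(D)}+Q\nu^{(D)}+v^{(*,D)}-v^{(*,t)}.
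$$

The point $x_i^{(*,t)}$ is fixed by (3) when $u_i=c_i^{\mathsf T}v^{(*,t)}$. Lemma 1(i) and (5) therefore give

$$
|\xi_i^{(t+1)}|\le(1-\alpha\eta)|\xi_i^{(t)}|+\alpha\sum_j|H_{ij}|\,|\xi_j^{(D)}|+\alpha M\|c_i\|\zeta.\tag{15}
$$

Fix $n$ and let $E_i:=\max_{t\le n}|\xi_i^{(t)}|$. Induction on $t$ in (15) shows that

$$
E_i\le|\xi_i^{(0)}|+\eta^{-1}\big((|H|E)_i+M\|c_i\|\zeta\big).
$$

Hence $(\eta-\Lambda M)\|E\|\le\eta\|\xi^{(0)}\|+\sqrt p\,M\zeta$, and the errors are bounded.

Redefine $E_i:=\limsup_t|\xi_i^{(t)}|$. Taking upper limits in (15) gives $\eta E_i\le(|H|E)_i+M\|c_i\|\zeta$, which implies (14).

For general $g$, the sum in (15) is replaced by $M\|c_i\|\|\xi^{(D)}\|$. The vector with entries $M\|c_i\|\|E\|$ has norm at most $\sqrt p\,M\|E\|$, and the rest of the proof is unchanged. ∎

## IV. Examples

Throughout this section,

$$
\mathcal X_i=\mathbb R,\qquad h_i(x)=\tfrac\eta2x^2,\qquad g(y)=\tfrac M2\|y\|^2,\qquad\nu=0,\qquad\gamma:=M/\eta.
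$$

**Theorem 5.** Fix any $\alpha\in(0,1/\eta)$, and suppose that one of the following holds:

(i) the channel is of type (c1) and $\eta<M$;

(ii) the channel is of type (c2), $p\ge2$, and $\eta<\max\{\frac43,\frac1\pi\ln(2p-1)\}M$;

(iii) the channel is of type (c3) and $\eta<\lambda(p)M$.

Then there exist $N$, a matrix $C\in\mathbb R^{p\times N}$ with $\|C\|\le1$, a delay bound $T$, and a schedule of that type with the following property. For some arbitrarily small initial point and disturbance, with $w^{(t)}=0$ for $t\ge T$,

$$
\limsup_{t\to\infty}\|x^{(t)}-x^{(*,t)}\|^{1/t}>1.
$$

The proof occupies Subsections A–C.

### A. Slotted Schedules and Packet Drops

Divide time into slots $\{k\tau,\dots,(k+1)\tau-1\}$, and let $q^k:=x^{((k+1)\tau)}$ be the state at the end of slot $k$. During slot $k$, let agent $i$ hold the packet computed from $q^{\ell_i(k)}$. Here $k-\ell_i(k)$ is periodic in $k$ and takes values in $\{1,\dots,S\}$ for some $S$. The delays are at most $T:=S\tau$. For $w=0$, the iteration becomes

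$$
q_i^k=\theta q_i^{k-1}-(1-\theta)\,\gamma\,c_i^{\mathsf T}Cq^{\ell_i(k)},\qquad\theta:=(1-\alpha\eta)^\tau.
$$

It suffices to find an exponentially growing solution of the limiting recursion

$$
q_i^k=-\gamma\,c_i^{\mathsf T}Cq^{\ell_i(k)}.\tag{16}
$$

Indeed, the matrix that advances $(q^{k-1},\dots,q^{k-S})$ by one period then has spectral radius larger than one at $\theta=0$. By continuity, this persists for large $\tau$. Hence there is a frozen run $(\bar x,\bar v)$ with $w=0$ and $\limsup_t\|\bar x^{(t)}\|^{1/t}>1$.

This run can be entered with no packets in flight. Replace $D_i^{(t)}$ by $\max\{D_i^{(t)},0\}$, which preserves the type of channel. For $t<T$, set $w^{(t)}=\bar v^{(t)}/M-Cx^{(t)}$, so that $v^{(t)}=\bar v^{(t)}$. Then $x^{(T)}$ is an affine function of $x^{(0)}$ with linear part $(1-\alpha\eta)^TI$. One can thus choose $x^{(0)}$ so that $x^{(T)}=\bar x^{(T)}$.

With $w^{(t)}=0$ for $t\ge T$, the two runs coincide from time $T$ on, while $x^{(*,t)}=0$. By linearity, the initial point and the disturbance can be scaled down at will.

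For case (i), take $N=1$, $\|c_1\|=1$, and $\ell_1(k)=k-1$. The first packet of each slot arrives at once, and the others are dropped. Recursion (16) reads $q^k=-\gamma q^{k-1}$, which diverges for $\gamma>1$.

### B. A Common Latency with Drops

Let $m\ge1$ satisfy $2m\le p$. Put $N:=4m-1$ and $\mathcal F:=\{1,5,\dots,4m-3\}$. For every integer $j$, define

$$
c_j:=\sqrt{2/N}\,\big(\cos(\pi fj/N),\ \sin(\pi fj/N)\big)_{f\in\mathcal F},
$$

padded with zeros to dimension $p$. The agents are indexed by $0,\dots,N-1$.

For $f,f'\in\mathcal F$, the numbers $f\pm f'$ are even and smaller than $2N$ in absolute value. The nonzero rows of $C$ are therefore orthonormal. Moreover,

$$
c_{j+N}=-c_j,\qquad c_j^{\mathsf T}c_{j'}=\kappa(j-j'),\qquad\kappa(j):=\frac2N\sum_{f\in\mathcal F}\cos\frac{\pi fj}N.
$$

For agent $i$ and slot $k$, let $k'=i+nN$ be the largest integer not exceeding $k$ that is congruent to $i$ modulo $N$. Set $\ell_i(k):=k'-2m$. This schedule is of type (c2). The agents receive packets in turn, every delivered packet has the same latency $(2m-1)\tau$, and all other packets are dropped.

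Look for a rotating wave $q_i^k=(-1)^n\mu^{k'}$ with $\mu>1$. Then $c_iq_i^k=c_{k'}\mu^{k'}$, so

$$
Cq^k=\sum_{l=0}^{N-1}c_{k-l}\,\mu^{k-l}.
$$

Substituting in (16) shows that the wave is a solution if

$$
1=-\gamma\sum_{l=0}^{N-1}\kappa(2m+l)\,\mu^{-2m-l}=\gamma\sum_{|j|\le2m-1}\kappa(j)\,\mu^{-N-j}.\tag{17}
$$

The second equality uses $\kappa(N+j)=-\kappa(j)$.

The right-hand side of (17) tends to zero as $\mu\to\infty$. At $\mu=1$, it equals $\gamma A_m$. By the formula for the Dirichlet kernel and $\sin(\pi f/2)=1$,

$$
A_m=\sum_{f\in\mathcal F}\frac2{N\sin(\pi f/(2N))}\ \ge\ \frac4\pi\sum_{l=0}^{m-1}\frac1{4l+1}\ \ge\ \frac1\pi\ln(4m+1).
$$

So (17) has a root $\mu>1$ whenever $\eta<A_mM$. The choice $m=1$ gives $A_1=4/3$, and $m=\lfloor p/2\rfloor$ gives $A_m\ge\frac1\pi\ln(2p-1)$. This proves case (ii).

**Remark 2.** For $m=1$, there are three agents and two outputs, and (17) reads

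$$
1=\tfrac\gamma3\big(\mu^{-2}+2\mu^{-3}+\mu^{-4}\big).
$$

If $M<\eta<\frac43M$, this system tracks under every drop pattern with bounded outages (Theorem 2) and under all constant latencies (Remark 1). It diverges under a combination of the two.

### C. Reordered Packets

Let $\eta<\lambda(p)M$. By (13), there is a matrix $C$ with orthonormal rows such that $A:=\gamma C^{\mathsf T}C$ satisfies $\||A|\|>1$. Write $A=A^+-A^-$ for its entrywise positive and negative parts.

The spectral radius of $\mu^{-1}A^++\mu^{-2}A^-$ exceeds one at $\mu=1$ and tends to zero as $\mu\to\infty$. By continuity and the Perron–Frobenius theorem, there are $\mu>1$ and $a\ne0$ with

$$
(\mu^{-1}A^++\mu^{-2}A^-)\,a=a.\tag{18}
$$

Group the slots into rounds of $N$, and label slot $l$ of round $k$ by $(k,l)$. In that slot, agent $j$ holds the packet from the end of slot $(k-1,j)$ if $A_{lj}\ge0$, and from the end of slot $(k-2,j)$ otherwise. Define

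$$
q_j^{(k,l)}:=\begin{cases}-(-\mu)^{k-1}a_j,&A_{lj}\ge0,\\-(-\mu)^{k-2}a_j,&A_{lj}<0.\end{cases}
$$

By (18), $(Aq^{(k,l)})_l=(-\mu)^ka_l$ for all $k$ and $l$. Hence $q_j^{(k,l)}$ equals $-(Aq^{(k-1,j)})_j$ in the first case and $-(Aq^{(k-2,j)})_j$ in the second. This is recursion (16), and the solution grows exponentially. Case (iii) follows, and Theorem 5 is proved. ∎

**Remark 3.** In the general model of [1], an agent's own variable is never outdated. Here this amounts to adding $M\|c_i\|^2\big(x_i^{(t)}-x_i^{(D_i^{(t)})}\big)$ to $u_i^{(t)}$. The examples remain exponentially unstable after this correction. To see this, replace each agent by $n$ copies with columns $c_i/\sqrt n$ and the same schedule. Solutions in which the copies agree obey the original periodic recursion, up to a change of order $1/n$ in its coefficients. For large $n$, the spectral radius still exceeds one.

Theorems 2–5 together give the following.

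**Corollary 1.** Under Assumptions 1–3, let $\Lambda_1(p),\Lambda_2(p),\Lambda_3(p)$ be the critical ratios of channels (c1), (c2), (c3) for quadratic $g$. Then

$$
\Lambda_1(p)=1,\qquad\tfrac1\pi\ln(2p-1)\le\Lambda_2(p)\le\min\{11\ln(8p),\lambda(p)\},\qquad\Lambda_3(p)=\lambda(p).
$$

All three equal $1$ for $p=1$, and $\Lambda_2(2)=\Lambda_3(2)=4/3$. If every smooth convex $g$ is allowed, the same statements about the three ratios hold for general $p$ with $\sqrt p$ in place of $\lambda(p)$ as an upper bound, and the third ratio lies in $[\lambda(p),\sqrt p]$.

## V. Conclusion

For scalar agents with fixed local costs and constraints, the regularization needed for delay-independent tracking is governed by the number of measured outputs and by the way packets are handled. The critical ratio is $1$ for drops, of order $\log p$ for in-order delays, and $\lambda(p)$ for arbitrary delays with quadratic coupling. An agent that keeps only its most recently sent packet turns any channel into one of type (c2). Sequence numbers therefore reduce the worst-case requirement from order $\sqrt p$ to order $\log p$.

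Several questions remain open. The sharp constant for (c2) is not determined, and the bound $11\ln(8p)$ improves on $\lambda(p)$ only for large $p$. The exact ratio for (c3) with nonquadratic coupling is also not determined. The constants $K$ in Theorems 2 and 3 were not optimized and may grow quickly with $T$. Vector-valued agents and time-varying local costs are not covered.

## Appendix

**Lemma 1.** Let $\varphi:\mathbb R\to\mathbb R$ be $\eta$-strongly convex with $\beta$-Lipschitz derivative. Let $z$ be its minimizer over a closed interval $\mathcal X$, and let $0<\alpha<1/\beta$. For $x\in\mathcal X$, put

$$
x^+:=\mathsf{Proj}_{\mathcal X}\{x-\alpha\varphi'(x)\},\qquad d:=x^+-x,\qquad r:=z-x^+,\qquad\chi:=1/\alpha-\eta.
$$

(i) The map $x\mapsto x^+$ is nondecreasing and $(1-\alpha\eta)$-Lipschitz, and it fixes $z$. Hence $x^+$ lies between $x$ and $z$, and $|x-z|\le|d|/(\alpha\eta)$.

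(ii) For $y\in\mathcal X$, one has $\varphi(x^+)-\varphi(y)\le\big((x-y)^2-(x^+-y)^2\big)/(2\alpha)$.

(iii) One has $\varphi(x)-\varphi(x^+)\ge\frac{\eta+\chi}2d^2+\frac{\eta^2}{2\chi}r^2$.

*Proof.* The difference quotients of $\varphi'$ lie in $[\eta,\beta]$, which gives (i).

Smoothness and convexity give

$$
\varphi(x^+)-\varphi(y)\le\varphi'(x)(x^+-y)+d^2/(2\alpha).
$$

The projection satisfies $\alpha\varphi'(x)(x^+-y)\le-d\,(x^+-y)$. Together, these give (ii).

If $r=0$, then (iii) is (ii) with $y=x$. Otherwise, (i) shows that $x^+$ lies strictly between $x$ and $z$. By symmetry, assume $x<x^+<z$. The projection is inactive, so $\varphi'(x)=-d/\alpha$. Optimality gives $\varphi'(z)\le0$, and thus $a:=-\varphi'(x^+)\ge\eta r$.

The function $\psi(x):=\varphi(x)-\eta x^2/2$ is convex with $\chi$-Lipschitz derivative. By [16, Thm. 2.1.5],

$$
\psi(x)-\psi(x^+)-\psi'(x^+)(x-x^+)\ge\frac{(\psi'(x^+)-\psi'(x))^2}{2\chi}.
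$$

Equivalently,

$$
\varphi(x)-\varphi(x^+)\ge ad+\frac\eta2d^2+\frac{(\chi d-a)^2}{2\chi}=\frac{\eta+\chi}2d^2+\frac{a^2}{2\chi},
$$

and (iii) follows. ∎

**Lemma 2.** Let $C\in\mathbb R^{p\times N}$ satisfy $\|C\|\le1$, and let $\varepsilon=1/\ln(8p)$. For every finite sequence $y$ in $\mathbb R^p$ and every $n\ge1$,

$$
\Big(\sum_{i=1}^NW_n(c_i^{\mathsf T}y)^2\Big)^{1/2}\le11\ln(8p)\,n^\varepsilon J(y).
$$

*Proof.* The left-hand side is a seminorm, denoted by $\Phi(y)$. If $J(y)=0$, then $y$ is constant and the claim is trivial. So assume $J(y)=1$, and put $\delta_k:=4^{-k(1/2-\varepsilon)}$.

Construct nested sets of indices $S_0\subseteq S_1\subseteq\cdots$ as follows. The set $S_0$ contains only the first index. To form $S_k$, scan the indices in increasing order. Include $t$ if $t\in S_{k-1}$, or if $y^{(t)}$ is at distance more than $\delta_k$ from the value at the last index included.

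Let $y_k^{(t)}$ be the value of $y$ at the last element of $S_k$ not exceeding $t$. Then $y_0$ is constant, and $\|y^{(t)}-y_k^{(t)}\|\le\delta_k$ for all $t$ and $k$. For $k=0$, this uses $W_1(y)\le1$.

Let $m_k:=|S_k\setminus S_{k-1}|$. Each new index ends an increment of norm larger than $\delta_k$, and these increments do not overlap. If $m_k\ge1$, then

$$
\delta_k\sqrt{m_k}\le W_{m_k}(y)\le m_k^\varepsilon,
$$

so in all cases $m_k\le4^k$.

The sequence $y_k-y_{k-1}$ vanishes except on the $m_k$ intervals that start at a new index. On each of them, it is a constant of norm at most $\delta_{k-1}$. By (p3) and $\|C\|\le1$,

$$
\Phi(y_k-y_{k-1})\le2\sqrt{m_k}\,\delta_{k-1}\le4\cdot4^{(k-1)\varepsilon}.
$$

Let $\ell\ge0$ be the least integer with $4^\ell\ge np$. Each increment of $c_i^{\mathsf T}(y-y_\ell)$ has absolute value at most $2\|c_i\|\delta_\ell$. Since $\sum_i\|c_i\|^2\le p$,

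$$
\Phi(y-y_\ell)\le2\sqrt{np}\,\delta_\ell\le2\cdot4^{\ell\varepsilon}.
$$

Summing these estimates, and using $4^\ell\le4np$ and $\varepsilon<1/2$, gives

$$
\Phi(y)\le4^{\ell\varepsilon}\Big(\frac4{4^\varepsilon-1}+2\Big)\le\frac{(4np)^\varepsilon}{\varepsilon}\Big(\frac4{\ln4}+1\Big).
$$

Finally, $(4p)^\varepsilon\le\mathrm e$ and $\mathrm e\,(4/\ln4+1)<11$. ∎
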